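# Limits of Planar Nonexpansive Piecewise Rigid Hybrid Systems Fill a Hyperbolic Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide $\mathbb R^n$ into finitely many polyhedral regions and let the state move rigidly inside each. It is known that if the motions are translations and the system is nonexpansive, then the system is conservative. We ask what can be built when the regions may also rotate, with angular velocities in a prescribed nonempty closed set $\Omega$. In the plane we give a complete answer. Consider a nonexpansive system with local angular velocity $\omega$ and principal contraction rates $\lambda_1,\lambda_2$. Its trajectories are limits, on bounded time intervals, of those of nonexpansive piecewise rigid systems with angular velocities in $\Omega$ if and only if $\omega+i\sqrt{\lambda_1\lambda_2}$ lies almost everywhere in the hyperbolic convex hull of $\Omega\cup\{\infty\}$. We prove the corresponding statement in $\mathbb R^n$ when all regions rotate parallel to one fixed plane. In every dimension, we also determine the limits when the allowed rotation generators form a compact convex set with nonempty interior, or are unrestricted.

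## 1. Introduction

We study hybrid systems on $\mathbb R^n$ with finitely many polyhedral regions $\mathcal D_i$, in which the state obeys $\dot x=\mu_i-W_ix$ inside $\mathcal D_i$. Each $W_i$ is a skew-symmetric matrix, which we call the *spin* of the region. We call these systems *piecewise rigid*. Distances are preserved inside each region, so any contraction is due to switching.

When all spins vanish, these are the polyhedral hybrid systems of Sharifnassab, Tsitsiklis, and Golestani [13]. They proved that such a system, if nonexpansive, is the negative subgradient flow of a convex function. They also pointed out that a uniform rotation is nonexpansive but not conservative, and that polyhedral approximations therefore need not stay nonexpansive. Rotation is the missing ingredient, which suggests a question: *if the regions may rotate, at rates taken from a given list, which nonexpansive systems can be approximated?*

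One might expect that finely mixing regions with angular velocities $a$ and $b$ produces any intermediate value $\omega$. We show that mixing requires contraction, and we find exactly how much. In the plane, the principal contraction rates of the limit must satisfy
$$\lambda_1\lambda_2\ \ge\ (\omega-a)(b-\omega)\tag{1.1}$$
wherever $\omega$ falls in a gap $(a,b)$ of the list. Apart from the requirement that $\omega$ stay in the convex hull of the list, there is no other obstruction. Inequality (1.1) says that $\omega+i\sqrt{\lambda_1\lambda_2}$ lies on or above the hyperbolic geodesic from $a$ to $b$.

Sufficiency is the harder direction. The target may be discontinuous, and (1.1) is not preserved by smoothing. Each approximating system must be exactly nonexpansive, must have finitely many regions, and must take every angular velocity from the list.

The closest earlier work is as follows. In the language of monotone maps, the zero-spin case goes back to Saks and Yu [12]; see also [2, 7]. At the other extreme, Brehm [4] proved that a 1-Lipschitz map from a finite subset of $\mathbb R^n$ to $\mathbb R^n$ extends to a piecewise isometry. Through Minty's change of variables [9], our statement for unrestricted spins is essentially an infinitesimal form of his theorem, and we do not regard it as the new part. Brehm's construction does not control the rotations. Piecewise rigid fields whose jumps are normal openings are also used in computations for masonry structures [6]. We know of no earlier description of the limits when two or more spins are prescribed.

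Section 2 contains the definitions and the main result. Section 3 gives the proof, with the lemmas proved in the appendices. Section 4 discusses consequences and open problems.

## 2. Definitions and Main Result

Throughout, $n\ge2$, and $\mathrm{Skew}_n$ is the space of skew-symmetric $n\times n$ matrices with the Frobenius norm. We write $\operatorname{sym}$ and $\operatorname{skew}$ for the symmetric and skew-symmetric parts of a matrix, and $S\succeq0$ if $S$ is positive semidefinite.

### 2.1. Definitions

A set-valued map $A$ is *monotone* if $(u-v)^T(x-y)\ge0$ whenever $u\in A(x)$ and $v\in A(y)$. Let $\mathcal M$ be the set of maximal monotone maps with domain $\mathbb R^n$.

**Definition 2.1 (Nonexpansive Systems).** A *nonexpansive system* is an inclusion $\dot x\in-A(x)$ with $A\in\mathcal M$. We identify the system with $A$.

Such a system has a unique absolutely continuous trajectory from each initial state, and distances between trajectories do not increase. The right derivative of a trajectory is the element of least norm in $-A(x(t))$, and its norm is nonincreasing. Conversely, every continuous semigroup of nonexpansive maps of $\mathbb R^n$ comes from exactly one $A\in\mathcal M$ [5, Chapters III and IV]. So, as far as trajectories are concerned, Definition 2.1 includes the well-formed nonexpansive systems of [13].

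By Mignot's theorem [8], each $A\in\mathcal M$ is single-valued and differentiable at almost every $x$. That is, $v=A(x)+A'(x)(y-x)+o(\|y-x\|)$ uniformly over $v\in A(y)$.

**Definition 2.2 (Strain and Spin).** The *strain* of $A$ is $S(x)=\operatorname{sym}A'(x)\succeq0$, and its *spin* is $W(x)=\operatorname{skew}A'(x)$. The eigenvalues of $S(x)$ are the principal contraction rates.

**Definition 2.3 (Piecewise Rigid Hybrid Systems).** Let $\mathcal D_1,\dots,\mathcal D_m$ be polyhedra that cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. Given $\mu_i\in\mathbb R^n$ and $W_i\in\mathrm{Skew}_n$, the associated *piecewise rigid system* is $\dot x\in-A(x)$, where
$$A(x)=\mathrm{Conv}\{W_ix-\mu_i\mid x\in\mathcal D_i\}.$$
For $\mathcal W\subseteq\mathrm{Skew}_n$, let $\mathcal P(\mathcal W)$ be the set of such $A$ that belong to $\mathcal M$ and have every $W_i\in\mathcal W$.

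A piecewise rigid system is nonexpansive in the sense of [13] exactly when $A\in\mathcal M$. Indeed, differentiating the distance between two trajectories shows that $A$ is monotone on the union of the interiors of the regions. Fact (M1) below then identifies $A$ with its maximal monotone extension.

**Definition 2.4 (Attainable Systems).** A system $A\in\mathcal M$ is *$\mathcal W$-attainable* if there are $A_k\in\mathcal P(\mathcal W)$ such that, for every initial state, the trajectory of $A_k$ converges to that of $A$ uniformly on bounded time intervals.

Let $J=e_1e_2^T-e_2e_1^T$. The system $\dot x=-\omega Jx$ rotates parallel to the $(x_1,x_2)$-plane with angular velocity $\omega$. For $S\succeq0$, define
$$\delta(S)=\inf\Big\{\tfrac12\big(u^TSu+v^TSv\big)\ \Big|\ u^TJv=1\Big\}.\tag{2.1}$$
This function is concave and nondecreasing in $S$. For $n=2$, the arithmetic–geometric mean inequality gives $\delta(S)=\sqrt{\det S}$. For general $n$ and positive definite $S$, minimizing first over the last $n-2$ coordinates of $u$ and $v$ gives
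$$\delta(S)^2=\det T,\tag{2.2}$$
where $T$ is the $2\times2$ Schur complement obtained by eliminating those coordinates.

**Definition 2.5 (Hyperbolic Hull).** Let $\Omega\subseteq\mathbb R$ be nonempty and closed. For $t\in\mathrm{Conv}(\Omega)$, let $a(t)$ be the largest point of $\Omega$ not above $t$, and $b(t)$ the smallest point not below $t$. Put
$$\gamma(t)=\sqrt{(t-a(t))(b(t)-t)},\qquad \mathbb H(\Omega)=\{t+is\mid t\in\mathrm{Conv}(\Omega),\ s\ge\gamma(t)\}.$$

Thus $\mathbb H(\Omega)$ is the region above $\mathrm{Conv}(\Omega)$ with an open half-disc removed over each gap. It consists of $\Omega$ and the convex hull of the ideal points $\Omega\cup\{\infty\}$ in the upper half-plane model of the hyperbolic plane.

### 2.2. Main Result

**Theorem 2.6.** *Let $A$ be a nonexpansive system on $\mathbb R^n$, with strain $S$ and spin $W$.*

**a)** *Let $\Omega\subseteq\mathbb R$ be nonempty and closed. Then $A$ is $\Omega J$-attainable if and only if, for almost every $x$,*
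$$W(x)=\omega(x)J\quad\text{for a scalar }\omega(x),\qquad\text{and}\qquad\omega(x)+i\,\delta(S(x))\in\mathbb H(\Omega).\tag{2.3}$$

**b)** *Let $\mathcal W$ be a compact convex set with nonempty interior in $\mathrm{Skew}_n$, or all of $\mathrm{Skew}_n$. Then $A$ is $\mathcal W$-attainable if and only if $W(x)\in\mathcal W$ for almost every $x$.*

**c)** *The only closed set $\mathcal W$ for which every nonexpansive system is $\mathcal W$-attainable is $\mathrm{Skew}_n$.*

Since $\mathrm{Skew}_2=\mathbb RJ$, Part (a) covers every nonempty closed set of spins in the plane. A system in $\mathcal P(\Omega J)$ has $S=0$ almost everywhere, so the point in (2.3) lies in $\Omega$, on the boundary of the hyperbolic plane. Taking limits fills in the hull and nothing more.

Three planar cases illustrate the statement.

- For $\Omega=\{0\}$, the condition is $\omega=0$, and the attainable systems are the conservative ones.
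- For $\Omega=\{-1,1\}$, the condition is $|\omega|\le1$ and $\det A'\ge1$. In particular, $\dot x=-sx$ is attainable exactly when $s\ge1$.
- For $\Omega=\mathbb Z$, every system with $\lambda_1\lambda_2\ge1/4$ almost everywhere is attainable, and $1/4$ cannot be lowered.

To see that different spins can coexist at all, let $\langle t\rangle=\min(\max(t,0),1)$ and consider the planar field with components
$$A^{(1)}(x)=\begin{cases}0,&x_1<0,\\ \langle x_2\rangle,&0<x_1<1,\\ 1,&x_1>1,\end{cases}\qquad A^{(2)}(x)=\begin{cases}-1,&x_2<0,\\ -\langle x_1\rangle,&0<x_2<1,\\ 0,&x_2>1.\end{cases}$$
The unit square rotates, and the other eight regions translate. Each $A^{(j)}$ is nondecreasing in $x_j$, and $\partial_2A^{(1)}+\partial_1A^{(2)}=0$, so the system is nonexpansive.

## 3. Proof of Theorem 2.6

### 3.1. Preliminaries

A *monotone field* on an open convex set $U$ is the restriction of a maximal monotone map whose domain contains $U$. We write $DA$ for the distributional derivative, and use the following standard facts; see [1] and [11, Chapter 12].

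**(M1)** A monotone field is locally bounded, has closed graph, and is single-valued almost everywhere. The set $A(x)$ is the convex hull of the limits of $A(y)$ as $y\to x$ within any given set of full measure. If $(v-A(y))^T(x-y)\ge0$ for almost every $y$, then $v\in A(x)$.

**(M2)** A locally integrable field on $U$ agrees almost everywhere with a monotone field if and only if $\operatorname{sym}DA\succeq0$. We identify the two fields.

**(M3)** For a monotone field, $DA$ is a locally finite measure whose absolutely continuous part has density $A'$.

If $\operatorname{sym}M\succeq0$, then the real eigenvalues of every principal submatrix of $M$ are nonnegative, and hence so are all principal minors. Writing $M=S+W$ and expanding in principal minors gives
$$\det(I+M)\ \ge\ 1+\sum_{i<j}\big(S_{ii}S_{jj}-S_{ij}^2+W_{ij}^2\big).\tag{3.1}$$

The first two lemmas are variants of known facts [1, 5]. Short proofs are given in Appendices A and B.

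**Lemma 3.1 (Modes of Convergence).** *For monotone fields $A_k$ and $A$ on $U$, convergence in distributions is equivalent to convergence in $L^1_{\rm loc}(U)$. The convergence is locally uniform if $A$ is linear. For $U=\mathbb R^n$, it is equivalent to convergence of trajectories as in Definition 2.4.*

The $\mathcal W$-attainable systems therefore form the closure of $\mathcal P(\mathcal W)$ in $\mathcal M$ for the metrizable topology of $L^1_{\rm loc}$.

**Lemma 3.2 (The Spin Has No Singular Part).** *If $A\in\mathcal M$, then $\operatorname{skew}DA=W$ as distributions. Moreover, $W$ and $\delta(S)$ are locally square integrable.*

Both sufficiency proofs end with the next lemma. Call a piecewise rigid field *compatible* if its jumps across the facets between regions are normal to those facets and uniformly bounded. Such a field has finitely many regions but need not be monotone. Its distributional spin is $W_i$ on $\mathcal D_i$. From now on, $Q$ denotes an open cube $(-R,R)^n$.

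**Lemma 3.3 (Passing to Finitely Many Regions).** *Let $G$ be a compatible field with spins in $\mathcal W$. Let $B$ be a monotone field on $Q$ with $\operatorname{skew}DB=\operatorname{skew}DG$ on $Q$. Then some sequence in $\mathcal P(\mathcal W)$ converges to $B$ in $L^1_{\rm loc}(Q)$.*

The proof is in Appendix C. It writes $B=G+\nabla\varphi$ and replaces $\varphi$ by a maximum of local piecewise linear functions.

### 3.2. Part (a): The hull condition is necessary

The obstruction comes from comparing volumes.

**Lemma 3.4 (Volume Comparison).** *Let $A$ be $\mathcal W$-attainable and differentiable at $x_0$, with $M=A'(x_0)$. For every matrix $N$ with $\operatorname{sym}N\succeq0$,*
$$\det(M+N)\ \ge\ \inf_{Y\in\mathcal W}\det(Y+N).$$

The proof is in Appendix D.

Suppose that $A$ is $\Omega J$-attainable. By Lemmas 3.1 and 3.2, its spin is a distributional limit of scalar multiples of $J$. Hence $A'=S+\omega J$ almost everywhere. Fix a point of differentiability where this holds.

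Take $u,v$ with $u^TJv=1$. Let $E$ be the matrix with columns $u,v$, and let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$. If $\operatorname{sym}X\succeq0$, expansion in an adapted orthonormal basis shows that $\det(X+t\Pi)$ is a polynomial in $t$ of degree at most $n-2$, with nonnegative coefficients. The coefficient of $t^{n-2}$ is $\det(E^TXE)/\det(E^TE)$.

Apply Lemma 3.4 with $N=t\Pi-cJ$, where $c\in\mathbb R$. Its right-hand side is at least $t^{n-2}\operatorname{dist}(c,\Omega)^2/\det(E^TE)$. Dividing by $t^{n-2}$ and letting $t\to\infty$ yields
$$\det(E^TSE)+(\omega-c)^2\ge\operatorname{dist}(c,\Omega)^2.$$
Since $\sqrt{\det(E^TSE)}\le\frac12(u^TSu+v^TSv)$, taking the infimum over $u,v$ gives
$$\delta(S)^2+(\omega-c)^2\ \ge\ \operatorname{dist}(c,\Omega)^2\qquad\text{for all }c\in\mathbb R.\tag{3.2}$$
If $\omega>\sup\Omega$ or $\omega<\inf\Omega$, then (3.2) fails as $c\to+\infty$ or $c\to-\infty$, respectively. So $\omega\in\mathrm{Conv}(\Omega)$. The choice $c=(a(\omega)+b(\omega))/2$ gives $\delta(S)\ge\gamma(\omega)$, which proves (2.3).

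### 3.3. Part (a): The hull condition is sufficient

We first add an oscillation that moves the angular velocity close to $\Omega$. We then move it exactly into $\Omega$ by adding a small monotone field, and finally apply Lemma 3.3. Write $x'=(x_1,x_2)$ and $Q'=(-R,R)^2$.

**Lemma 3.5 (Trading Strain for Spin).** *Suppose that $A\in\mathcal M$ satisfies (2.3), and let $\theta>0$. There is a smooth field $B$ on $\mathbb R^n$, monotone on $Q$, whose spin has the form $\omega_B(x')J$ and which satisfies*
$$\|B-A\|_{L^1(Q)}\le\theta,\qquad\|\operatorname{dist}(\omega_B,\Omega)\|_{L^2(Q')}\le\theta.$$

**Lemma 3.6 (Correcting the Spin).** *For every real $f\in L^2(Q')$, there is a monotone field $V$ on $\mathbb R^2$ with $\operatorname{skew}DV=fJ$ on $Q'$ and $\|V\|_{L^1(Q')}\le C\|f\|_{L^2(Q')}$. The constant $C$ depends only on $R$.*

The proofs are in Appendices E and F. The first uses a laminate, a standard device in the study of microstructure [10]. The second adapts the fixed-point method for Beltrami equations [3].

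Fix $Q$ and $\theta$, and take $B$ from Lemma 3.5. Since $\omega_B$ is uniformly continuous on $Q'$, there is a function $\hat\omega:Q'\to\Omega$, constant on the cells of a finite square grid, with $\|\hat\omega-\omega_B\|_{L^2(Q')}\le2\theta$. Take $V$ from Lemma 3.6 with $f=\hat\omega-\omega_B$, and put
$$\hat B(x)=B(x)+(V(x'),0,\dots,0).$$
This field is monotone on $Q$ and has distributional spin $\hat\omega J$ there. It satisfies $\|\hat B-A\|_{L^1(Q)}\le C'\theta$, where $C'$ depends only on $Q$.

We next construct a compatible field with the same spin. For a bounded interval $I$, let $X_I(t)$ be the length of $I\cap(-\infty,t)$. For a grid cell $P=I_1\times I_2$, let
$$G_P(x)=\mathbf 1_{I_1}(x_1)X_{I_2}(x_2)\,e_1-X_{I_1}(x_1)\mathbf 1_{I_2}(x_2)\,e_2.$$
This field is bounded and piecewise rigid, and its jumps are normal. Its spin is $J$ when $x'\in P$ and zero otherwise. Fix $\omega_0\in\Omega$, and let $\hat\omega_P$ be the value of $\hat\omega$ on $P$. Then
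$$G(x)=\omega_0Jx+\sum_P(\hat\omega_P-\omega_0)G_P(x)$$
is compatible, has all its spins in $\Omega J$, and has spin $\hat\omega J$ on $Q$.

By Lemma 3.3, some element of $\mathcal P(\Omega J)$ is within $(C'+1)\theta$ of $A$ in $L^1(\frac12Q)$. Since $Q$ and $\theta$ are arbitrary, $A$ is attainable.

### 3.4. Part (b): Convex sets of spins require no contraction

Suppose that $A_k\in\mathcal P(\mathcal W)$ converge to $A$. The average of the spin of $A_k$ against any smooth, compactly supported probability density lies in $\mathcal W$. By Lemmas 3.1 and 3.2, the same holds for $A$. Hence $W(x)\in\mathcal W$ at Lebesgue points.

The converse follows from Lemma 3.3 and the next lemma. Its proof, in Appendix G, uses Whitney's interpolation of 1-forms [14].

**Lemma 3.7 (Discretizing the Spin).** *Let $\mathcal W$ be as in Part (b), and let $A\in\mathcal M$ have spin in $\mathcal W$ almost everywhere. For every $Q$ and $\theta>0$, there are $G$ and $B$ satisfying the hypotheses of Lemma 3.3, with $\|B-A\|_{L^1(Q)}\le\theta$.*

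### 3.5. Part (c): No smaller closed set suffices

By Part (b), every nonexpansive system is $\mathrm{Skew}_n$-attainable. Conversely, suppose that $A(x)=W_0x$ is $\mathcal W$-attainable, where $W_0\in\mathrm{Skew}_n$. Lemma 3.4 with $N=I-W_0$, together with (3.1), gives
$$1\ \ge\ \inf_{Y\in\mathcal W}\det(I+Y-W_0)\ \ge\ 1+\tfrac12\operatorname{dist}(W_0,\mathcal W)^2.$$
Since $\mathcal W$ is closed, $W_0\in\mathcal W$. This completes the proof of the theorem. ∎

## 4. Discussion

### 4.1. Our Result

The conservativeness found in [13] corresponds to the smallest possible hull, a single geodesic. With two angular velocities the hull is an ideal triangle. In the plane, only the product of the contraction rates matters, so contraction in a single direction, however strong, produces no new angular velocity. Contraction concentrated on the switching surfaces of the target does not help either, since (2.3) involves only its pointwise derivative.

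Part (a) also settles every nonempty closed set of spins contained in a line $W_0+\mathbb RK$, and thus every pair of spins in any dimension. Subtracting $W_0x$ from all fields reduces the problem to $W_0=0$. If $K$ has rank two, an orthogonal change of coordinates makes it a multiple of $J$.

Suppose instead that $K$ has rank at least four. By Lemma 3.2, the jump across any facet is normal. Hence $u^T(W_i-W_j)v=0$ for $u,v$ tangent to the facet, and $W_i-W_j$ has rank at most two. All regions must then share one spin. By Part (a) with $\Omega=\{0\}$, the attainable systems are exactly $Wx+\partial\Phi(x)$, with $W$ an allowed spin and $\Phi:\mathbb R^n\to\mathbb R$ convex.

### 4.2. Open Problems

a) Which systems are attainable for a general closed set of spins when $n\ge3$? A first case is a sphere in $\mathrm{Skew}_3$, where the angular speed is fixed and the axis is free. Our proof of Lemma 3.6 is specific to two variables.

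b) How many regions are needed to reach a given accuracy for a smooth system? How does this number depend on the distance of the point in (2.3) from the boundary of $\mathbb H(\Omega)$?

## Appendix A. Proof of Lemma 3.1

Consider the following property.

(∗) The $A_k$ are locally uniformly bounded, and if $y_k\to y\in U$, $v_k\in A_k(y_k)$, and $v_k\to v$, then $v\in A(y)$.

Property (∗) gives convergence at every point where $A$ is single-valued. By dominated convergence, it gives convergence in $L^1_{\rm loc}$, and hence in distributions. It also gives locally uniform convergence when $A$ is linear.

Assume convergence in distributions. If $\rho$ is a smooth probability density with compact support in $U$ and barycenter $c$, then
$$v^T(c-y)\le\int\rho(z)A_k(z)^T(z-y)\,dz\qquad\text{for }v\in A_k(y).$$
The right side converges, uniformly for bounded $y$. Using $2n$ densities with barycenters $y_0\pm re_j$, we obtain a uniform bound on $v$ for $\|y-y_0\|\le r/(2\sqrt n)$. Passing to the limit for an arbitrary $\rho$ shows that every limit pair $(y,v)$ satisfies $(A(z)-v)^T(z-y)\ge0$ almost everywhere. By (M1), property (∗) holds.

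Now let $U=\mathbb R^n$. If $x_k(\cdot)$ is the trajectory of $A_k$ from $z$, and $v\in A_k(y)$, then monotonicity gives, for $s\le t$,
$$\tfrac12\|x_k(t)-y\|^2-\tfrac12\|x_k(s)-y\|^2\le\int_s^tv^T(y-x_k(\tau))\,d\tau.\tag{A.1}$$

Assume (∗). Since speeds do not increase, the $x_k(\cdot)$ are uniformly Lipschitz. Any subsequential limit $x(\cdot)$ satisfies (A.1) with $v=A(y)$ whenever $A(y)$ is a single point. Differentiating and using (M1) gives $-\dot x\in A(x)$ almost everywhere. By uniqueness, the trajectories converge.

Conversely, assume that the trajectories converge. Let $y_k\to y$ and $v_k\in A_k(y_k)$, and use (A.1) with $s=0$. If $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to d$ along a subsequence, then $\int_0^td^T(y-x(\tau))\,d\tau\ge0$. This is false for $z=y+d$ and small $t$. If $v_k\to v$, pass to the limit, divide by $t$, and let $t\downarrow0$. We obtain $(v-A(z))^T(y-z)\ge0$ for almost every $z$, and (∗) follows. ∎

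## Appendix B. Proof of Lemma 3.2

The mollifications $A_\varepsilon$ of $A$ are smooth, monotone, and locally uniformly bounded for $\varepsilon\le1$. The maps $x\mapsto x+A_\varepsilon(x)$ are injective. By the change of variables formula, $\int_Q\det(I+DA_\varepsilon)$ is bounded independently of $\varepsilon$.

By (3.1), $\operatorname{skew}DA_\varepsilon$ is bounded in $L^2(Q)$. Thus $\operatorname{skew}DA\in L^2_{\rm loc}$, and it equals $W$ by (M3).

Also, $DA_\varepsilon\to A'$ almost everywhere. Fatou's lemma and (3.1) show that $S_{11}S_{22}-S_{12}^2$ is locally integrable. Restricting $u,v$ in (2.1) to the $(x_1,x_2)$-plane shows that this quantity is at least $\delta(S)^2$. ∎

## Appendix C. Proof of Lemma 3.3

Call a continuous function on a convex set *piecewise linear* if at each point it agrees with one of finitely many affine functions. It is then affine on the cells of a finite hyperplane arrangement. Call a locally Lipschitz function $\psi$ *admissible* on an open set if $\operatorname{sym}DG+D^2\psi\succeq0$ there. This is a local property.

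Since $B-G$ is locally bounded and curl-free, $B=G+\nabla\varphi$ for some $\varphi$ that is admissible on $Q$. We will approximate $\varphi$ by piecewise linear functions that are admissible on all of $\mathbb R^n$.

**Step 1: Freezing the field.** Refine the regions of $G$ to the cells of a finite hyperplane arrangement $\mathcal H$, and let
$$\Lambda(x)=\tfrac12\sum_{H\in\mathcal H}\operatorname{dist}(x,H).$$
The measure $D^2\Lambda$ is the sum over $H$ of $\nu_H\nu_H^T$ times surface measure on $H$, where $\nu_H$ is a unit normal. By compatibility, $\operatorname{sym}DG\succeq-C_0D^2\Lambda$ for some constant $C_0$.

Fix $y\in\mathbb R^n$ and $\eta>0$. Take a ball $U_y$ about $y$ that meets only hyperplanes passing through $y$. On each cell meeting $U_y$, replace the rigid field by its value at $y$. The resulting piecewise constant field has normal jumps, because every facet meeting $U_y$ contains $y$. It is therefore the gradient of a piecewise linear function $\Lambda_y$. After shrinking $U_y$, its jumps differ from those of $G$ by at most $\eta$. Thus
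$$-\eta D^2\Lambda\ \preceq\ \operatorname{sym}DG-D^2\Lambda_y\ \preceq\ \eta D^2\Lambda\qquad\text{on }U_y.\tag{C.1}$$

**Step 2: Maxima of admissible functions are admissible.** Let $\psi_1,\psi_2$ be admissible. By (C.1), the functions $\psi_j+\Lambda_y+\eta\Lambda$ are convex near $y$, and hence so is their maximum. Using (C.1) again,
$$\operatorname{sym}DG+D^2\max(\psi_1,\psi_2)\succeq-2\eta D^2\Lambda$$
near $y$. Since $y$ is arbitrary, this holds on the whole common domain. Now let $\eta\downarrow0$.

**Step 3: Approximation on a cube.** Fix $K=[-L,L]^n\subset Q$ and $\eta>0$. By compactness, there is $r\in(0,1)$ such that for each $z\in K$, the open ball of radius $r$ about $z$ lies in $Q\cap U_y$ for some $y$. On this ball, let $\ell_z$ be an affine function supporting the convex function $\varphi+\Lambda_y+\eta\Lambda$ at $z$. Define
$$\psi_z=\ell_z-\Lambda_y+\eta\Lambda+\eta\big(2z^Tx-\|z\|^2\big),\qquad\tilde\varphi=\varphi+2\eta\Lambda+\eta\|x\|^2.$$
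On its ball, $\psi_z$ is piecewise linear, and it is admissible by (C.1). Moreover,
$$\psi_z(x)\le\tilde\varphi(x)-\eta\|x-z\|^2,\qquad\psi_z(z)=\tilde\varphi(z).\tag{C.2}$$

By compactness again, there is a finite set $Z\subset K$ such that every $x\in K$ has some $z\in Z$ with $\|x-z\|<r/2$ and $\psi_z(x)>\tilde\varphi(x)-\eta r^2/4$. Put
$$\psi(x)=\max\{\psi_z(x)\mid z\in Z,\ \|x-z\|<r\},\qquad x\in K.$$
By (C.2), a term with $\|x-z\|\ge r/2$ never attains the maximum. So within distance $r/8$ of any $x_0\in K$, the maximum may be taken over the fixed set $\{z\in Z\mid\|x_0-z\|<3r/4\}$. It follows that $\psi$ is continuous and piecewise linear on $K$. By Step 2 it is admissible in the interior of $K$. Also, $|\psi-\tilde\varphi|\le\eta$.

**Step 4: Extension to $\mathbb R^n$.** Fix $0<L''<L'<L$. For $t\ge0$, the function
$$\Theta=C_0\Lambda+t(\|x\|_\infty-L')$$
is piecewise linear and admissible on $\mathbb R^n$. For large $t$, we have $\Theta<\psi$ on $[-L'',L'']^n$ and $\Theta>\psi$ on $\partial K$. Let $\hat\psi$ equal $\max(\psi,\Theta)$ on $K$, and $\Theta$ elsewhere.

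The function $\hat\psi$ is piecewise linear and admissible on $\mathbb R^n$. Hence $G+\nabla\hat\psi$ is monotone, has finitely many rigid pieces, and has the same spins as $G$. It belongs to $\mathcal P(\mathcal W)$.

Finally, let $\eta\downarrow0$ and $L''\uparrow R$. Then $\hat\psi\to\varphi$ locally uniformly on $Q$, so $G+\nabla\hat\psi\to B$ in distributions. Lemma 3.1 gives convergence in $L^1_{\rm loc}(Q)$. ∎

## Appendix D. Proof of Lemma 3.4

For $r>0$ and $v\in\mathbb R^n$, the rescaling $A\mapsto(A(x_0+r\,\cdot)-v)/r$ preserves $\mathcal P(\mathcal W)$, and hence its closure. Taking $v=A(x_0)$ and letting $r\downarrow0$ shows that $x\mapsto Mx$ is attainable. By Lemma 3.1, some $A_k\in\mathcal P(\mathcal W)$ converge to it uniformly on the closed unit ball $\mathcal B$.

Suppose first that $\operatorname{sym}N$ is positive definite. Then $x\mapsto A_k(x)+Nx$ is injective on the union of the interiors of the regions. The part of $\mathcal B$ in this union has an image of volume
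$$\sum_i\det(W_i+N)\operatorname{vol}(\mathcal B\cap\mathcal D_i)\ \ge\ \operatorname{vol}(\mathcal B)\inf_{Y\in\mathcal W}\det(Y+N).$$
For large $k$, this image lies in any prescribed neighbourhood of $(M+N)\mathcal B$, a compact set of volume $\det(M+N)\operatorname{vol}(\mathcal B)$. This proves the inequality.

For general $N$, apply the result to $N+\varepsilon I$. Since principal minors are nonnegative, $\det(Y+N+\varepsilon I)\ge\det(Y+N)$. Now let $\varepsilon\downarrow0$. ∎

## Appendix E. Proof of Lemma 3.5

By Lemma 3.2, $\operatorname{skew}DA=\omega J$. For $k\ge3$, the distributional identity $\partial_kW_{12}+\partial_1W_{2k}+\partial_2W_{k1}=0$ gives $\partial_k\omega=0$. So $\omega$ depends only on $x'$.

**Step 1: An oscillation profile.** We define a function $p(x',s)\in\Omega$ that is 1-periodic in $s$. If $\omega(x')\in\Omega$, let $p=\omega(x')$. If $\omega(x')$ lies in a gap $(a,b)$, let $p=b$ for $0\le s<(\omega-a)/(b-a)$, and $p=a$ on the rest of the period. Then $q=p-\omega$ satisfies
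$$\int_0^1q\,ds=0,\qquad\Big(\int_0^1q^2\,ds\Big)^{1/2}=\gamma(\omega(x'))\le\delta(S(x))\tag{E.1}$$
for almost every $x$. By Lemma 3.2, $p$ and $q$ are locally square integrable.

**Step 2: Smoothing.** Although (2.3) is not a convex constraint, the bound $\|q(x',\cdot)\|_{L^2}\le\delta(S)$ is convex in $(q,S)$. Let $\rho_\varepsilon$ be a product of one-dimensional mollifiers. Let $\omega_\varepsilon$ and $q_\varepsilon$ be the corresponding mollifications in $x'$ and $(x',s)$, respectively. Then $q_\varepsilon$ has mean zero in $s$. Put
$$S_\varepsilon=\operatorname{sym}D(A*\rho_\varepsilon)+\varepsilon I,\qquad\sigma(x')^2=\int_0^1q_\varepsilon^2\,ds.$$
The singular part of $\operatorname{sym}DA$ is positive semidefinite, so $S_\varepsilon\succeq S*\rho_\varepsilon+\varepsilon I$. Minkowski's inequality, (E.1), and (2.1) give
$$\sigma\ \le\ \gamma(\omega)*\rho_\varepsilon\ \le\ \delta(S)*\rho_\varepsilon\ \le\ \delta(S*\rho_\varepsilon)\ \le\ \delta(S_\varepsilon).$$
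Let $T(x)$ be the Schur complement of $S_\varepsilon(x)$, as in (2.2). It is smooth and positive definite, and $\det T\ge\sigma^2$.

**Step 3: Adding the oscillation.** The smooth function
$$\lambda(x,s)=\frac{q_\varepsilon^2-\sigma^2-2T_{12}q_\varepsilon}{T_{22}}$$
has mean zero in $s$. Hence there are smooth functions $g(x',s)$ and $\Psi(x,s)$, periodic in $s$, with $\partial_sg=q_\varepsilon$ and $\partial_s^2\Psi=\lambda$. For $h>0$, let
$$B(x)=(A*\rho_\varepsilon)(x)+2\varepsilon x-2h\,g(x',x_1/h)\,e_2+h^2\nabla\big[\Psi(x,x_1/h)\big].$$
For fixed $\varepsilon$, and with $s=x_1/h$, we have uniformly on $Q$
$$\operatorname{sym}DB=\varepsilon I+\Big[S_\varepsilon-q_\varepsilon(e_1e_2^T+e_2e_1^T)+\lambda e_1e_1^T\Big]+O(h).$$
The bracket differs from $S_\varepsilon$ only in its upper left $2\times2$ block. Its Schur complement has lower right entry $T_{22}>0$ and determinant
$$(T_{11}+\lambda)T_{22}-(T_{12}-q_\varepsilon)^2=\det T-\sigma^2\ge0.$$
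The bracket is therefore positive semidefinite, and $B$ is monotone on $Q$ for small $h$.

The spin of $B$ is exactly $\omega_B(x')J$, where
$$\omega_B(x')=\omega_\varepsilon(x')+q_\varepsilon(x',x_1/h)+h\,(\partial_1g)(x',x_1/h).$$
By periodic averaging, and because $p$ takes values in $\Omega$,
$$\lim_{h\downarrow0}\int_{Q'}\operatorname{dist}(\omega_B,\Omega)^2=\int_{Q'}\!\int_0^1\operatorname{dist}(\omega_\varepsilon+q_\varepsilon,\Omega)^2\le\int_{Q'}\!\int_0^1(\omega_\varepsilon+q_\varepsilon-p)^2.$$
The right side tends to zero with $\varepsilon$. Finally, $B=A*\rho_\varepsilon+2\varepsilon x+O(h)$ on $Q$. Choosing first $\varepsilon$ and then $h$ small proves the lemma. ∎

## Appendix F. Proof of Lemma 3.6

Identify $\mathbb R^2$ with $\mathbb C$, and let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. A planar field $V$ has spin $-(\operatorname{Im}\partial V)J$, and the eigenvalues of $\operatorname{sym}DV$ are $\operatorname{Re}\partial V\pm|\bar\partial V|$.

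Extend $f$ periodically, and regard $Q'$ as a torus with normalized measure. For a complex function $u\in L^2$ with mean $u_0$, put
$$V_u(z)=u_0z+(k*u)(z),$$
where $k*u$ is the periodic solution of $\partial(k*u)=u-u_0$ with mean zero. The kernel $k$ is a multiple of a first derivative of the Green function of the torus. It is $O(1/|z|)$ near the origin, and so is integrable.

We have $\partial V_u=u$ and $\bar\partial V_u=\mathcal Tu$. Here $\mathcal T$ is the Fourier multiplier equal to $\xi/\bar\xi$ at frequencies $\xi\ne0$, and to zero at $\xi=0$. Thus
$$\|u\|_2^2=|u_0|^2+\|\mathcal Tu\|_2^2.\tag{F.1}$$

For $\kappa\in(0,1)$, the contraction principle in $L^2$ gives a solution of
$$u=\kappa|\mathcal Tu|-if.$$
It satisfies $\|u\|_2^2=\kappa^2\|\mathcal Tu\|_2^2+\|f\|_2^2$. Comparison with (F.1) gives $|u_0|\le\|f\|_2$. Since $\operatorname{Re}u\ge0$,
$$\kappa\|\mathcal Tu\|_1=\operatorname{Re}u_0\le\|f\|_2,\qquad\|u\|_1\le2\|f\|_2.$$
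Hence $\|V_u\|_{L^1(Q')}\le C\|f\|_2$, with $C$ independent of $\kappa$.

Convolution with $k$ is compact on $L^1$ of the torus, because $k$ is an $L^1$ limit of trigonometric polynomials. So along some sequence $\kappa\uparrow1$, the fields $V_u$ converge in $L^1_{\rm loc}(\mathbb R^2)$ to a field $V$ obeying the same bound.

Each $V_u$ has spin $fJ$, and so does $V$. The smaller eigenvalue of $\operatorname{sym}DV_u$ is $(\kappa-1)|\mathcal Tu|$, which tends to zero in $L^1$. Therefore $\operatorname{sym}DV\succeq0$, and $V$ is monotone by (M2). ∎

## Appendix G. Proof of Lemma 3.7

After subtracting a fixed skew linear field, we may assume that $\mathcal W$ contains a ball of radius $r>0$ about zero.

**Step 1: Cutting off the spin.** Let $B_0=(1-\varepsilon)A*\rho_\varepsilon+\varepsilon x$, with $\varepsilon\in(0,1)$ so small that $\|B_0-A\|_{L^1(Q)}\le\theta/2$. Then $\operatorname{sym}DB_0\succeq\varepsilon I$, and the spin $W_0(x)$ of $B_0$ lies in $(1-\varepsilon)\mathcal W$. The Poincaré formula gives $B_0=\nabla u+\alpha_0$, where
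$$u(x)=\int_0^1B_0(tx)^Tx\,dt,\qquad\alpha_0(x)=2\int_0^1t\,W_0(tx)x\,dt.$$
Let $\alpha=\chi\alpha_0$, where $\chi$ is smooth and compactly supported, takes values in $[0,1]$, and equals one on $Q$.

If $\mathcal W$ is compact, then $\|\alpha_0(x)\|\le C\|x\|$. A logarithmic cutoff makes $\sup_x\|x\|\|\nabla\chi(x)\|$ as small as we wish. We can thus keep the spin of $\alpha$ within $\varepsilon r/2$ of $\chi W_0\in(1-\varepsilon)\mathcal W$. Every skew matrix within $\varepsilon r/2$ of a spin of $\alpha$ then belongs to $\mathcal W$. If $\mathcal W=\mathrm{Skew}_n$, this last property is automatic.

**Step 2: Interpolation.** The hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$, $i\ne j$, form a periodic triangulation with vertex set $h\mathbb Z^n$.

A rigid field on a simplex is determined by its line integrals along the $n(n+1)/2$ edges. Indeed, if these vanish, then the circulations around triangles force the spin to vanish, and the remaining constant vanishes too. By a dimension count, the edge integrals can be prescribed freely.

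Let $G=\mathcal I_h\alpha$ be rigid on each simplex, with the same edge integrals as $\alpha$. The uniqueness argument, applied within a facet, shows that the jumps of $G$ are normal. Since $G$ has compact support, it is compatible.

For a symmetric matrix $X$, let $P_X(y)$ be the piecewise linear interpolant of $\frac12y^TXy$ for $h=1$, minus $\frac12y^TXy$. This function is periodic and Lipschitz in $y$, and linear in $X$. It vanishes at the vertices and has Hessian $-X$ inside each simplex. For an affine field $\beta$ with strain $X$, it follows that
$$\mathcal I_h\beta=\beta+\nabla\big[h^2P_X(\cdot/h)\big].\tag{G.1}$$

Let $\beta_x$ be the first-order Taylor polynomial of $\alpha$ at $x$. By scaling, on each simplex containing $x$ the field $G-\mathcal I_h\beta_x=\mathcal I_h(\alpha-\beta_x)$ is $O(h^2)$, and its derivative is $O(h)$. Hence $G=\alpha+O(h)$, and the spins of $G$ are within $O(h)$ of those of $\alpha$. For small $h$, they lie in $\mathcal W$.

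**Step 3: Restoring monotonicity.** Put $X(x)=\operatorname{sym}D\alpha(x)$ and $\phi_h(x)=h^2P_{X(x)}(x/h)$. Define
$$B=G+\nabla\Big(u-\phi_h+C_1h^2\sum_H\operatorname{dist}(\cdot,H)\Big),$$
where $H$ ranges over the $O(1/h)$ hyperplanes of the triangulation that meet $Q$. Then $\operatorname{skew}DB=\operatorname{skew}DG$.

At points of $Q$ inside a simplex,
$$\operatorname{sym}DB=D^2u+X+O(h)=\operatorname{sym}DB_0+O(h),$$
which is positive definite for small $h$.

At a point $x$ of a facet, (G.1) shows that $\nabla\phi_h$ has the same jump as $\mathcal I_h\beta_x$. The jump of $G-\nabla\phi_h$ is therefore normal and $O(h^2)$. The last term in $B$ adds a positive normal jump of size $2C_1h^2$. For a sufficiently large $C_1$, independent of $h$, the facet part of $\operatorname{sym}DB$ is positive semidefinite as well.

Thus $B$ is monotone on $Q$ for small $h$. Since $B=B_0+O(h)$ almost everywhere on $Q$, the lemma follows. ∎
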